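\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{Recovering a transformed Ornstein-Uhlenbeck process\\ from the distributions of its increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_t=h(X_t)$, where $\{X_t\}$ is a stationary Ornstein-Uhlenbeck process with
standard normal marginals and $h$ is non-decreasing and non-constant. We show that,
within this class of models, the one-dimensional distributions of the increments
$Y_t-Y_0$ at any unbounded set of lags determine the drift coefficient and, up to a
shift and a reflection, the function $h$. No smoothness or moment conditions are needed.
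When $|Y_0|$ has a power tail with exponent greater than one, the result extends to
stationary Gaussian sequences with an unknown correlation function that tends to zero
without eventually vanishing, and that function is then determined as well. An example
with step functions $h$ shows that one lag is not enough.
\end{abstract}

\section{Introduction}

Models for log prices are commonly judged by how well they reproduce the distributions
of returns over periods of different lengths. Each such distribution concerns a single
increment of the process. It records neither the level from which the increment started
nor its dependence on the other increments, so substantially different models might pass
all checks of this kind equally well.

This note examines that possibility for the transformed Ornstein-Uhlenbeck (OU)
processes $Y_t=h(X_t)$, where $h$ is monotone and $\{X_t\}$ is the stationary solution of
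\begin{equation}\label{ou}
dX_t=-\alpha X_t\,dt+\sqrt{2\alpha}\,dW_t,\qquad t\ge0,
\end{equation}
with $\alpha>0$ and a standard Wiener process $W_t$. The scale of $X_t$ has been absorbed
into $h$, so that $X_t\sim N(0,1)$. These models were studied by Jensen and
Pedersen~\cite{JePe}; for the general construction of diffusions from a copula and a
marginal law, see~\cite{BiSaTo}. Borovkov and Decrouez~\cite{BoDe} found conditions on
$h$ that produce regularly varying tails, and compared the model with the distributions
of stock returns at several lags.

Their results suggest that a good deal is lost on passing to increments. By Theorem~1(iv)
of~\cite{BoDe}, if the right tail of $Y_0$ satisfies their regular variation condition
and $h(-x)=o(h(x))$ as $x\to\infty$, then
\begin{equation}\label{BD}
\Pb(Y_t-Y_0>y)\sim\Pb(Y_0>y),\qquad y\to\infty,
\end{equation}
for every $t>0$. As the increments are symmetrically distributed, neither $\alpha$ nor
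the left tail of $Y_0$ appears in their leading tail asymptotics. We therefore ask:
\emph{do the distributions of the returns determine the model?}

For independent observations this is the classical phase retrieval problem, because the
law of the difference of two independent copies of $Y_0$ carries only the modulus of the
characteristic function of $Y_0$. There the answer is negative, and uniqueness up to a
shift and a reflection holds only under extra assumptions; see~\cite{Ro,CaFe}.
Identification results for scalar diffusions observed at discrete
times~\cite{HaScTo,GoHoRe} start from the joint law of $(Y_0,Y_t)$. For our model that
law gives $h$ and $\alpha$ at once, but it is not part of our data. In geostatistics,
absolute moments of increments are used to validate models for bivariate
distributions~\cite{Em}. We are not aware of an earlier uniqueness theorem for the
present problem.

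Our main result is that serial dependence of the OU type removes every non-trivial phase
ambiguity. Among all non-constant non-decreasing $h$ and all $\alpha>0$, the laws of the
increments at an unbounded set of lags determine the law of $\{Y_t\}$ up to the
transformations $Y_t\mapsto c\pm Y_t$. In particular, they determine the lighter tail,
which is absent from~\eqref{BD}. We also show that, for power tails with exponent greater
than one, the OU form of the correlations need not be known in advance. The driver may be
any stationary Gaussian sequence whose correlations tend to zero without eventually
vanishing.

Section~\ref{Sec2} collects the properties of the increments that we use.
Section~\ref{Sec3} states the uniqueness theorems and discusses their assumptions.
Section~\ref{Sec4} gives a consequence for model fitting, and Section~\ref{Sec5} contains
the proofs.

\section{Distributional properties of the increments}
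\label{Sec2}

Let $\Hc$ be the class of non-constant non-decreasing functions $h:\R\to\R$. Their values
at jumps do not affect any distribution below, and we fix them by requiring
$h(x)=(h(x-)+h(x+))/2$. Throughout, $\xi\sim N(0,1)$, $\Phi$ is its distribution function
and $F$ is that of $h(\xi)$. Every non-degenerate $F$ arises from exactly one $h\in\Hc$.

Under $\Pb_\rho$, let $(\xi_1,\xi_2)$ be standard bivariate normal with correlation
$\rho\in[-1,1]$, and denote its density by $\varphi_\rho$ when $|\rho|<1$. Put
\[
\mu(h,\rho):=\mbox{the law of $h(\xi_2)-h(\xi_1)$ under $\Pb_\rho$}.
\]
In model~\eqref{ou}, the increment $Y_t-Y_0$ has law $\mu(h,e^{-\alpha t})$.

\subsection{Symmetries}

Since $(\xi_1,\xi_2)$ is exchangeable, $\mu(h,\rho)$ is symmetric. Write
$\tilde h\simeq h$ if, for some $c\in\R$,
\[
\tilde h(x)\equiv c+h(x)\qquad\mbox{or}\qquad \tilde h(x)\equiv c-h(-x).
\]
In that case $\{\tilde h(X_t)\}$ has the law of $\{c+Y_t\}$ or of $\{c-Y_t\}$, and
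$\mu(\tilde h,\rho)=\mu(h,\rho)$ for all $\rho$. So $h$ can at best be recovered up
to~$\simeq$. A tilde will always mark objects associated with a second function~$\tilde h$.

\subsection{Hermite expansions}

Let $\psi_0=1,\ \psi_1(x)=x,\ \psi_2,\ldots$ be the Hermite polynomials, orthonormal with
respect to $N(0,1)$. They are complete, and
$\E_\rho\psi_m(\xi_1)\psi_n(\xi_2)=\rho^n\one(m=n)$ (see e.g.~\cite{Ja}). Hence the
characteristic function of $\mu(h,\rho)$ is
\begin{equation}\label{Mehler}
\phi(u,\rho)=\sum_{n=0}^\infty A_n(u)\rho^n,\qquad
A_n(u):=\bigl|\E\,\psi_n(\xi)e^{iuh(\xi)}\bigr|^2,\qquad \sum_{n=0}^\infty A_n(u)=1 .
\end{equation}
In $\rho$, the series is analytic on the open unit disc, and continuous and bounded by one
on the closed disc. Moreover,
\begin{equation}\label{A1}
A_1\not\equiv0\qquad\mbox{for every }h\in\Hc .
\end{equation}
Indeed, $\E\,\xi e^{iuh(\xi)}$ is the Fourier transform of the signed measure
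$B\mapsto\E(\xi;h(\xi)\in B)$, which gives positive mass to $(z,\infty)$ whenever
$0<F(z)<1$.

\subsection{Integrated tails}

Suppose here that $\E|h(\xi)|<\infty$, and set $H(z):=\Phi^{-1}(F(z))\in[-\infty,\infty]$.
For $y\ge0$, the integrated tail of $\mu(h,\rho)$ is
\[
\Pi_\rho(y):=\E_\rho\bigl(h(\xi_2)-h(\xi_1)-y\bigr)^+
=\int_\R\Pb_\rho\bigl(\xi_1\le H(z),\ \xi_2>H(z+y)\bigr)\,dz .
\]
Plackett's identity~\cite{Pl} states that
$\partial_\rho\Pb_\rho(\xi_1\le a,\xi_2\le b)=\varphi_\rho(a,b)$ for $|\rho|<1$. It yields
\begin{equation}\label{Plack}
\Pi_{\rho'}(y)-\Pi_\rho(y)=\int_{\rho'}^{\rho}\!\int_\R
\varphi_\eta\bigl(H(z),H(z+y)\bigr)\,dz\,d\eta,\qquad -1\le\rho'<\rho\le1,
\end{equation}
where $\varphi_\eta=0$ if one of its arguments is infinite. As $H$ is finite on an
interval of positive length, $\Pi_\rho(0)$ is strictly decreasing in $\rho\in[-1,1]$.

\section{The model and its identifiability}
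\label{Sec3}

We can now state the main result. Its condition on the lags holds for every unbounded
set, in particular for every infinite set of integers, and also for every interval of
positive length.

\begin{thm}\label{T1}
Let $h,\tilde h\in\Hc$ and $\alpha,\tilde\alpha>0$, and let $\Tc\subset(0,\infty)$ satisfy
$\sum_{t\in\Tc}t=\infty$. Then
\[
\mu(h,e^{-\alpha t})=\mu(\tilde h,e^{-\tilde\alpha t})\qquad\mbox{for all }t\in\Tc
\]
if and only if $\tilde\alpha=\alpha$ and $\tilde h\simeq h$.
\end{thm}

The proof, given in Section~\ref{Sec5}, treats the odd and even parts of $h$ separately.
The odd part is obtained by continuing~\eqref{Mehler} to $\rho=-1$. The even part is
harder to reach, since each probability $\mu(h,\rho)((y,\infty))$ is the Gaussian measure
of a planar set, and such measures do not in general determine the set. We turn the data
into a Volterra equation with more unknowns than equations. An inequality for monotone
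functions (Lemma~\ref{L1}), which couples the different levels $y$, then bounds the extra
unknowns.

\begin{rema}\label{R1}{\rm
The theorem is not a consequence of the Markov property and exponential correlations
alone. Let $\{X_t\}$ be instead the stationary process that takes a new independent
$N(0,1)$ value at each point of a Poisson process of rate $\alpha$. It is a reversible
Markov process with correlation function $e^{-\alpha t}$, and $h(X_t)-h(X_0)$ has law
$e^{-\alpha t}\delta_0+(1-e^{-\alpha t})\mu(h,0)$. Take i.i.d.\ Pareto variables $P,P'$
and choose $h,\tilde h$ with $h(\xi)\stackrel{d}{=}P+P'$ and
$\tilde h(\xi)\stackrel{d}{=}P-P'$. Their characteristic functions have equal moduli, so
the increment laws agree at all lags. Yet one process is bounded below, while the other
has two power tails.}
\end{rema}

Now let the driver be a general stationary Gaussian sequence. The difficulty is that one
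no longer knows which correlation belongs to which observed law. Heavy tails resolve
this. We will use the following condition.

\smallskip
{\bf [B]}~{\em For some $\beta\in(1,\infty)$, one has
$\Pb(|h(\xi)|>y)=y^{-\beta+o(1)}$ as $y\to\infty$.}
\smallskip

It holds when both tails are regularly varying with exponents greater than one. The
exponents estimated from stock returns in~\cite{BoDe} all exceed two. For $0<\rho<1$ set
\[
\kappa_\beta(\rho):=
\begin{cases}
\dfrac{\beta(\beta-1)}{\beta-1+\rho^2}, & \rho\le\beta-1,\\[3mm]
\dfrac{2\beta}{1+\rho}-1, & \rho>\beta-1 .
\end{cases}
\]
This function of $\rho$ is continuous and decreases strictly from $\beta$ to $\beta-1$.

\begin{thm}\label{T2}
Let $h\in\Hc$ satisfy {\bf [B]}.

\smallskip
{\rm (i)}~For every $\rho\in(0,1)$,
\[
\limsup_{y\to\infty}\frac{\ln\bigl(\Pi_0(y)-\Pi_\rho(y)\bigr)}{\ln y}=-\kappa_\beta(\rho).
\]

{\rm (ii)}~Let $\{X_k\}$ and $\{\tilde X_k\}$ be stationary Gaussian sequences with
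$N(0,1)$ marginals and correlation functions $r,\tilde r$ that tend to zero at infinity.
Suppose that $r(k)\ne0$ for infinitely many $k$. If $\tilde h\in\Hc$ and
\[
h(X_k)-h(X_0)\stackrel{d}{=}\tilde h(\tilde X_k)-\tilde h(\tilde X_0),\qquad k=1,2,\ldots,
\]
then $\tilde r=r$ and $\tilde h\simeq h$.
\end{thm}

No tail condition is imposed on $\tilde h$, and the correlations may be negative. For
instance, $\{X_k\}$ can be fractional Gaussian noise with any Hurst index other than
$1/2$.

Part~(i) is an auxiliary result. It is akin to the second order expansions for sums of
tail-independent regularly varying variables obtained by Kortschak~\cite{Ko}. We need it
under {\bf [B]} alone, because that is the condition which passes from $h$ to~$\tilde h$.

\begin{rema}{\rm
Simulations in~\cite{BoDe} showed that the log-log tail plots for different lags run
nearly parallel before they merge. Part~(i) says that, for integrated tails, the speed of
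merging encodes the hidden correlation. Since $\Pi_0(y)=y^{1-\beta+o(1)}$, the relative
gap $1-\Pi_\rho/\Pi_0$ has decay exponent $\kappa_\beta(\rho)-\beta+1$, in the same sense
as in~(i). For $\beta=3$ and $\alpha=0.036$, which are close to the values reported
in~\cite{BoDe}, this is about $0.05$ at lag~1 and $0.68$ at lag~20.}
\end{rema}

The next result shows that dependence at a single lag does not give uniqueness in $\Hc$,
even if $\alpha$ is known.

\begin{thm}\label{T3}
For every $\rho\in(-1,1)$ there are step functions $h,\tilde h\in\Hc$, each with two
jumps, such that $\mu(h,\rho)=\mu(\tilde h,\rho)$ but $\tilde h\not\simeq h$.
\end{thm}

We do not know whether some finite set of two or more lags suffices in Theorem~\ref{T1}.

\section{Comments on model fitting}
\label{Sec4}

Theorem~\ref{T1} implies that a model which nearly reproduces the return distributions
must be near the true one, provided that its drift coefficient is kept away from zero.

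\begin{thm}\label{T4}
Let $h,h_n\in\Hc$ and $\alpha,\alpha_n\ge\alpha_0>0$. Suppose that
$\mu(h_n,e^{-\alpha_nk})$ converges weakly to $\mu(h,e^{-\alpha k})$ for each
$k=1,2,\ldots$ Then $\alpha_n\to\alpha$, and there are $g_n\simeq h_n$ such that
$g_n(\xi)$ converges in distribution to $h(\xi)$.
\end{thm}

To apply this, let $\hat\mu_{n,k}$ be the empirical law of the returns $Y_{j+k}-Y_j$,
$0\le j\le n-k$, in a model with $\alpha\ge\alpha_0$. Let $(h_n,\alpha_n)$ minimise, to
within $1/n$, the criterion
\[
\sum_{k=1}^n2^{-k}d_L\bigl(\hat\mu_{n,k},\mu(g,e^{-ak})\bigr),\qquad g\in\Hc,\quad a\ge\alpha_0,
\]
where $d_L$ is the L\'evy distance. By ergodicity, the criterion tends to zero a.s.\ at
the true parameters, and hence also at $(h_n,\alpha_n)$. The hypothesis of
Theorem~\ref{T4} therefore holds a.s. Matching return distributions is thus a strongly
consistent procedure, up to a shift and a reflection, with no parametric form assumed
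for~$h$. The argument provides no rate of convergence.

\section{Proofs}
\label{Sec5}

We begin with the inequality on which the uniqueness proof rests.

\begin{lem}\label{L1}
Let $\gamma$ be a finite measure on $(0,\infty)$. Let $m,w,\tilde w\ge0$ be functions on
$(0,\infty)$ such that the four functions $m\pm w$, $m\pm\tilde w$ are non-negative and
non-decreasing. For $v,y>0$ and $a\ge0$ put
\begin{gather*}
K_\pm(v,y):=\one\bigl(m(v)\pm w(v)>y\bigr)-\one\bigl(m(v)\pm\tilde w(v)>y\bigr),\\
K:=K_++K_-,\qquad k_a(y):=\int_{(a,\infty)}K(v,y)\,\gamma(dv).
\end{gather*}
Then $\int_0^\infty|K(v,y)|\,dy=2|w(v)-\tilde w(v)|$ and, for all $a,B>0$,
\begin{equation}\label{key}
\int_0^B|k_a(y)|\,dy\le\int_0^B|k_0(y)|\,dy .
\end{equation}
\end{lem}

\begin{proof}
Clearly
\begin{equation}\label{supp}
K_+(v,y)=0\ \mbox{ for }y<m(v),\qquad K_-(v,y)=0\ \mbox{ for }y\ge m(v).
\end{equation}
Also $\int_0^\infty|K_\pm(v,y)|\,dy=|w(v)-\tilde w(v)|$ for both signs, because the four
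functions are non-negative. This gives the first assertion.

Set $N:=|K_-|-|K_+|$. As a function of $y$, it is first non-negative and then
non-positive, and its integral is zero. Therefore
\begin{equation}\label{vert}
\int_0^BN(v,y)\,dy\ge0\qquad\mbox{for every }v .
\end{equation}
For fixed $y$, each $K_\pm(\cdot,y)$ is the difference of the indicators of two nested
sets, by monotonicity, and so does not change sign. Hence
\begin{equation}\label{hor}
\int N(v,y)\,\gamma(dv)=\Bigl|\int K_-\,d\gamma\Bigr|-\Bigl|\int K_+\,d\gamma\Bigr|
\le|k_0(y)| .
\end{equation}

Note that $m$ is non-decreasing, and let $c:=\min\{m(a),B\}$. If $y<c$, then $|K|=N$ for
$v>a$ by~\eqref{supp}. If $c<y<B$, then $|K|=-N$ for $v\le a$, and in that case we write
$k_a=k_0-\int_{(0,a]}K\,d\gamma$. Thus
\[
\int_0^B|k_a|\,dy\le\int_0^c\!\int_{(a,\infty)}N\,d\gamma\,dy
+\int_c^B|k_0|\,dy-\int_c^B\!\int_{(0,a]}N\,d\gamma\,dy .
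\]
By~\eqref{vert}, the last term, taken with its minus sign, is at most
$\int_0^c\int_{(0,a]}N\,d\gamma\,dy$. So the right-hand side does not exceed
\[
\int_0^c\!\int N\,d\gamma\,dy+\int_c^B|k_0|\,dy,
\]
and~\eqref{key} follows from~\eqref{hor}.
\end{proof}

\begin{lem}\label{L2}
Let $h,\tilde h\in\Hc$. If $\mu(h,\rho)=\mu(\tilde h,\rho)$ for all $\rho$ in a set with a
limit point in $(-1,1)$, then $\tilde h\simeq h$.
\end{lem}

\begin{proof}
{\em Step 1: the odd parts.} By~\eqref{Mehler} and the identity theorem,
$\mu(h,\rho)=\mu(\tilde h,\rho)$ for all $\rho\in[-1,1]$. Write $h=h_o+h_e$ with $h_o$ odd
and $h_e$ even. Then $\mu(h,-1)$ is the law of $2h_o(\xi)$. Since $h_o,\tilde h_o\in\Hc$,
equality of these laws gives $\tilde h_o=h_o$.

\smallskip
{\em Step 2: an integral identity.} For $s\in\R$ and $v>0$, let $D(s,v):=h(s+v)-h(s-v)$.
This is non-negative and non-decreasing in $v$. For $s>0$, the larger and the smaller of
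the two numbers $D(s,v)$, $D(-s,v)$ are $m+w$ and $m-w$, where
\[
m(s,v):=h_o(v+s)+h_o(v-s),\qquad w(s,v):=|h_e(v+s)-h_e(v-s)| .
\]
By Step~1, $\tilde m=m$. So, for each fixed $s>0$, Lemma~\ref{L1} applies to $m(s,\cdot)$,
$w(s,\cdot)$ and $\tilde w(s,\cdot)$. We take $\gamma(dv):=e^{-v^2/2}dv$ and denote the
resulting functions by $K(s,v,y)$ and $k_a(s,y)$.

Let $|\rho|<1$. The variables $U:=(\xi_1+\xi_2)/2$ and $V:=(\xi_2-\xi_1)/2$ have joint
density proportional to
\[
\exp\Bigl\{-\frac{s^2}{1+\rho}-\frac{v^2}{1-\rho}\Bigr\}
=e^{-(s^2+v^2)/2}\,e^{-\lambda s^2/2-v^2/(2\lambda)},\qquad\lambda:=\frac{1-\rho}{1+\rho}.
\]
For $y>0$ we have $\mu(h,\rho)((y,\infty))=\Pb_\rho(V>0,\,D(U,V)>y)$. Combine the
contributions of $s$ and $-s$, and subtract the same expression for $\tilde h$. This gives
\begin{equation}\label{zero}
\int_0^\infty\!\!\int_0^\infty K(s,v,y)\,e^{-\lambda s^2/2-v^2/(2\lambda)}\,\gamma(dv)\gamma(ds)=0,
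\qquad\lambda,y>0 .
\end{equation}

{\em Step 3: a Volterra equation.} We use the classical Riemann function of the telegraph
equation, in the form
\[
R(t,s,v):=J_0\bigl(v\sqrt{t^2-s^2}\bigr)
=\sum_{n=0}^\infty\frac{(-1)^nv^{2n}(t^2-s^2)^n}{4^n(n!)^2},\qquad 0\le s\le t,
\]
where $J_0$ is the Bessel function. It satisfies $|R|\le1$, and termwise integration
shows that
\begin{gather}
\int_s^\infty e^{-\lambda t^2/2}R(t,s,v)\,t\,dt=\lambda^{-1}e^{-\lambda s^2/2-v^2/(2\lambda)},
\label{R_1}\\
R(t,s,v)=1-\int_s^t\!\int_0^v\tau a\,R(\tau,s,a)\,da\,d\tau .\label{R_2}
\end{gather}
For fixed $y>0$, the function
\[
\Psi(t):=\int_0^t\!\int_0^\infty K(s,v,y)R(t,s,v)\,\gamma(dv)\gamma(ds)
\]
is bounded and continuous. By~\eqref{zero}, \eqref{R_1} and Fubini's theorem,
$\int_0^\infty e^{-\lambda t^2/2}\Psi(t)\,t\,dt=0$ for all $\lambda>0$. Uniqueness for
Laplace transforms gives $\Psi\equiv0$. Substituting~\eqref{R_2} and changing the order
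of integration, we obtain, for all $t>0$,
\[
\int_0^tk_0(s,y)\,\gamma(ds)
=\int_0^t\!\int_0^\tau\!\!\int_0^\infty\tau a\,R(\tau,s,a)\,k_a(s,y)\,da\,\gamma(ds)\,d\tau .
\]
The change of order is justified because $|K|\le2$ and $\int v^2\gamma(dv)<\infty$.
Differentiating in $t$, we find that, for almost all $(t,y)\in(0,\infty)^2$,
\begin{equation}\label{Volt}
e^{-t^2/2}k_0(t,y)=\int_0^t\!\int_0^\infty ta\,R(t,s,a)\,k_a(s,y)\,da\,\gamma(ds).
\end{equation}

{\em Step 4: the solution vanishes.} Let $L:=2\lim_{x\to\infty}h_o(x)\in(0,\infty]$. This
is the total oscillation of both $h$ and $\tilde h$, so $K(s,v,y)=0$ for $y\ge L$. Fix
$B\in(0,L)$ and $t_0>0$, and choose $M>t_0$ with $2h_o(M-t_0)>B$. For $|s|\le t_0$ and
$v\ge M$,
\[
D(s,v)\ge h(v-t_0)-h(t_0-v)=2h_o(v-t_0)>B,
\]
and the same holds for $\tilde D$. Hence $k_a(s,y)=0$ whenever $a\ge M$, $s\le t_0$ and
$y\le B$.

Consider the bounded function $G(t):=e^{-t^2/2}\int_0^B|k_0(t,y)|\,dy$. Take absolute
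values in~\eqref{Volt}, integrate over $y\in(0,B)$ and apply~\eqref{key}. The result is
\[
G(t)\le\frac{t_0M^2}{2}\int_0^tG(s)\,ds\qquad\mbox{for almost all }t\in(0,t_0).
\]
By Gronwall's inequality, $G=0$ a.e.\ on $(0,t_0)$. Applying~\eqref{key} again, we see
that for almost all $(s,y)\in(0,t_0)\times(0,B)$ one has $k_a(s,y)=0$ for all rational
$a>0$. By continuity in $a$ this holds for all $a$, and so $K(s,\cdot,y)=0$ a.e. As $t_0$
and $B<L$ were arbitrary, $K=0$ a.e.\ on $(0,\infty)^3$. The first assertion of
Lemma~\ref{L1} now gives $\tilde w=w$ a.e.\ on $(0,\infty)^2$.

\smallskip
{\em Step 5: the even parts.} Let $C$ be the set of common continuity points of $h_e$ and
$\tilde h_e$ in $(0,\infty)$. It omits at most countably many points. Setting $p=v+s$,
$q=v-s$ in the equality $\tilde w=w$ and using continuity, we obtain
\[
|\tilde h_e(p)-\tilde h_e(q)|=|h_e(p)-h_e(q)|\qquad\mbox{for all }p,q\in C .
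\]
Add constants so that both functions vanish at some point of $C$. Then
$\tilde h_e^2=h_e^2$ on $C$, and squaring the last display gives
$\tilde h_e(p)\tilde h_e(q)=h_e(p)h_e(q)$. Thus $\tilde h_e=h_e$ on all of $C$, or
$\tilde h_e=-h_e$ on all of $C$. Since $h_o(x)-h_e(x)=-h(-x)$, and functions in $\Hc$ that
agree on a dense set coincide, we conclude that $\tilde h\simeq h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Sufficiency was noted in Section~\ref{Sec2}. For necessity, observe that, for each $u$,
the function
\[
t\mapsto\phi(u,e^{-\alpha t})-\tilde\phi(u,e^{-\tilde\alpha t})
\]
is bounded and analytic in the half-plane ${\rm Re}\,t>0$, and vanishes on $\Tc$. Unless
such a function is identically zero, its positive zeros satisfy the Blaschke condition
$\sum t/(1+t^2)<\infty$ (see e.g.\ Chapter~11 in~\cite{Du}). If $\Tc$ is bounded, that
condition fails, so the laws agree at all $t>0$. We may therefore assume that $\Tc$ is
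unbounded.

By~\eqref{Mehler}, as $t\to\infty$ in $\Tc$,
\[
A_0(u)+A_1(u)e^{-\alpha t}+O(e^{-2\alpha t})=\tilde A_0(u)+O(e^{-\tilde\alpha t}).
\]
Hence $A_0=\tilde A_0$. If $\alpha<\tilde\alpha$, it follows that $A_1\equiv0$, contrary
to~\eqref{A1}. By symmetry, $\tilde\alpha=\alpha$. The set $\{e^{-\alpha t}:t\in\Tc\}$ has
the limit point $0$, so Lemma~\ref{L2} gives $\tilde h\simeq h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(i)~Put $\ell_+(z):=H(z)$, $\ell_-(z):=-H(-z)$ and $\ell:=\min\{\ell_+,\ell_-\}$. These
functions are non-decreasing. For $z>0$,
\[
\Pb(|h(\xi)|>z)\le\Phi(-\ell_+(z))+\Phi(-\ell_-(z))\le\Pb(|h(\xi)|>z/2),
\]
so {\bf [B]} and the normal tail asymptotics imply
\begin{equation}\label{ell}
\ell(z)\sim\sqrt{2\beta\ln z},\qquad z\to\infty .
\end{equation}
By~\eqref{Plack}, the symmetries of $\varphi_\eta$ and the substitution $z\mapsto-z-y$,
\begin{equation}\label{gap}
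\Pi_0(y)-\Pi_\rho(y)=\int_0^\rho\!\int_\R
\varphi_\eta\bigl(\ell_\sigma(z),\ell_\sigma(z+y)\bigr)\,dz\,d\eta
\end{equation}
for either sign $\sigma\in\{+,-\}$.

For the upper bound, let $p:=\min\{1/\beta,1/(1+\rho)\}$ and define $q\in(0,1)$ by
$(1/p-1)(1/q-1)=\rho^2$, the relation familiar from Gaussian hypercontractivity. If
$\rho\le\beta-1$, then $q=(\beta-1)/(\beta-1+\rho^2)$, and otherwise $q=p$. In both cases
$(p+q)\beta=1+\kappa_\beta(\rho)$. For $0\le\eta\le\rho$, the covariance matrix of
$\varphi_\eta$ is dominated by ${\rm diag}(1/p,1/q)$. Therefore
\[
\varphi_\eta(x_1,x_2)\le\frac{e^{-(px_1^2+qx_2^2)/2}}{2\pi\sqrt{1-\rho^2}},
\]
and the same holds with $p$ and $q$ interchanged.

Take $b<\beta$ with $(p+q)b>1$, and note that $pb<1$. By~\eqref{ell},
$e^{-H(z)^2/2}=O((1+|z|)^{-b})$ on $\R$. For $z\ge-y/2$ we have $z+y\ge\max\{|z|,y/2\}$.
So the contribution of these $z$ to~\eqref{gap} is at most a constant times
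\[
\int_\R(1+|z|)^{-pb}\max\{|z|,y/2\}^{-qb}\,dz=O\bigl(y^{1-(p+q)b}\bigr).
\]
For $z<-y/2$ we interchange the roles of $z$ and $z+y$ and get the same bound. Letting
$b\uparrow\beta$ shows that the upper limit in~(i) is at most $-\kappa_\beta(\rho)$.

For the lower bound, fix $\nu\in(0,1]$. We claim that there are arbitrarily large $y$,
and signs $\sigma=\sigma(y)$, along which
\begin{equation}\label{seq}
\ell_\sigma(2y^{\nu^2})\le(\nu+o(1))\sqrt{2\beta\ln y},\qquad
\ell_\sigma(3y)\le(1+o(1))\sqrt{2\beta\ln y}.
\end{equation}
For each integer $n$, choose a sign $\sigma_n$ with $\ell_{\sigma_n}(n)=\ell(n)$. If
$\sigma_n$ is eventually constant, then~\eqref{seq} holds with that sign, by monotonicity
and~\eqref{ell}. Otherwise $\sigma_n\ne\sigma_{n+1}$ for infinitely many $n$. For these
$n$, both $\ell_+(n)$ and $\ell_-(n)$ are at most $\ell(n+1)$. We then take $y=n/3$ and
choose $\sigma$ with $\ell_\sigma(2y^{\nu^2})=\ell(2y^{\nu^2})$. This proves the claim.

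Restrict~\eqref{gap} to $y^{\nu^2}\le z\le2y^{\nu^2}$ and $\rho-1/\ln y\le\eta\le\rho$. By
\eqref{ell} and~\eqref{seq}, the two arguments of $\varphi_\eta$, divided by
$\sqrt{2\beta\ln y}$, tend to $\nu$ and $1$ uniformly on this region. Hence, along our
sequence,
\[
\Pi_0(y)-\Pi_\rho(y)\ge y^{-Q(\nu)+o(1)},\qquad
Q(\nu):=\beta+\frac{\beta(\nu-\rho)^2}{1-\rho^2}-\nu^2 .
\]
If $\rho\le\beta-1$, take $\nu=\beta\rho/(\beta-1+\rho^2)$, which is then at most one.
Otherwise take $\nu=1$. In both cases $Q(\nu)=\kappa_\beta(\rho)$, and (i) follows.

\smallskip
(ii)~We are given that $\mu(h,r(k))=\mu(\tilde h,\tilde r(k))$ for all $k\ge1$. Letting
$k\to\infty$ and using~\eqref{Mehler}, we get $\mu(h,0)=\mu(\tilde h,0)$. For i.i.d.\
variables $Z,Z'$,
\[
\Pb(|Z|>2y)\,\Pb(|Z|\le y)\le\Pb(|Z-Z'|>y)\le2\,\Pb(|Z|>y/2).
\]
So $\tilde h$ also satisfies {\bf [B]}, with the same $\beta$.

Let $f(\rho):=\Pi_\rho(0)$. By~\eqref{Plack},
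\[
f'(\rho)=-\frac1{2\pi\sqrt{1-\rho^2}}\int_\R e^{-H(z)^2/(1+\rho)}\,dz<0,\qquad|\rho|<1 .
\]
This expression is analytic in the open unit disc, because ${\rm Re}\,(1+\rho)^{-1}>1/2$
there and $\int e^{-H(z)^2/2}dz<\infty$ by~\eqref{ell} and $\beta>1$. The same applies to
$\tilde f$, and $\tilde f(0)=f(0)$. Thus $\theta:=\tilde f^{-1}\circ f$ is a strictly
increasing real-analytic map of an open interval $I\ni0$ into $(-1,1)$, with
$\theta(0)=0$.

Since $f(r(k))=\tilde f(\tilde r(k))$, we have $\tilde r(k)=\theta(r(k))$ for all large
$k$. For each $u$, the function $\phi(u,\rho)-\tilde\phi(u,\theta(\rho))$ is real-analytic
on $I$ and vanishes at these points $r(k)$. Infinitely many of them are non-zero, and they
tend to zero. Consequently
\[
\mu(h,\rho)=\mu(\tilde h,\theta(\rho))\qquad\mbox{for all }\rho\in I .
\]
For positive $\rho\in I$ we have $\theta(\rho)\in(0,1)$ and
$\Pi_0-\Pi_\rho=\tilde\Pi_0-\tilde\Pi_{\theta(\rho)}$. Part~(i), applied to $h$ and to
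$\tilde h$, gives $\kappa_\beta(\rho)=\kappa_\beta(\theta(\rho))$, and so
$\theta(\rho)=\rho$. Lemma~\ref{L2} now yields $\tilde h\simeq h$. Then $\tilde f=f$, and
since $f$ is strictly decreasing on $[-1,1]$, we obtain $\tilde r(k)=r(k)$ for every~$k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
For $a<b$, let $h_{a,b}\in\Hc$ equal $\one(x>a)+\one(x>b)$ away from $a$ and $b$. The law
$\mu(h_{a,b},\rho)$ is symmetric and concentrated on $\{0,\pm1,\pm2\}$. It is therefore
determined by its mass at $2$ and the mean of its positive part. These are, respectively,
\[
\Pb_\rho(\xi_1\le a,\ \xi_2>b)\qquad\mbox{and}\qquad q(a)+q(b),
\]
where, by Plackett's identity,
\[
q(x):=\Pb_\rho(\xi_1\le x<\xi_2)=\int_\rho^1\frac{e^{-x^2/(1+\eta)}}{2\pi\sqrt{1-\eta^2}}\,d\eta .
\]
The function $q$ is even and continuous, and decreases strictly to zero on $[0,\infty)$.

For large $T$, define $c(T)\in(1,T)$ by $q(c(T))+q(T)=q(1)$. Then $c(T)$ is continuous
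in $T$. For both $h_{c(T),T}$ and $h_{-T,c(T)}$, the mean of the positive part equals
$q(1)$. In each of these two families the mass at $2$ is a positive continuous function of
$T$ tending to zero, so it takes all sufficiently small positive values. Hence there are
$T,T'$ such that $h:=h_{c(T),T}$ and $\tilde h:=h_{-T',c(T')}$ give the same law. The
jumps of $h$ lie on one side of the origin and those of $\tilde h$ on opposite sides, so
$\tilde h\not\simeq h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
We may assume that $h_n(0)=0$. Put $\rho_n:=e^{-\alpha_n}\in(0,e^{-\alpha_0}]$. For $x>0$,
\[
\mu(h_n,\rho_n)\bigl([h_n(x)-h_n(-x),\infty)\bigr)\ge\Pb_{\rho_n}(\xi_1<-x,\ \xi_2>x),
\]
and the right-hand side is bounded away from zero in $n$. The laws $\mu(h_n,\rho_n)$ are
tight, so the $h_n$ are locally uniformly bounded.

By Helly's theorem, every subsequence has a further subsequence along which
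$\rho_n\to\rho\in[0,1)$ and $h_n\to g$ a.e., with $g$ finite and non-decreasing. Since
$\varphi_{\rho_n^k}\to\varphi_{\rho^k}$ in $L^1(\R^2)$, we get
$\mu(g,\rho^k)=\mu(h,e^{-\alpha k})$ for all $k\ge1$. By~\eqref{Mehler} and~\eqref{A1},
these laws are distinct for distinct $k$, so $g$ is non-constant and $\rho>0$. After
adjusting $g$ at its jumps, Theorem~\ref{T1} gives $\rho=e^{-\alpha}$ and $g\simeq h$.

Thus, along the subsequence, $\alpha_n\to\alpha$, and the infimum over $g_n\simeq h_n$ of
the L\'evy distance between the laws of $g_n(\xi)$ and $h(\xi)$ tends to zero. As the
initial subsequence was arbitrary, both statements hold along the whole sequence.
\end{proof}

\end{document}
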